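\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\operatorname{size}}

\begin{document}
\title{The Worst-Case BDD Cost of Hiding Latent Averages\\ in Composed Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite abstraction of a control system can be built by abstracting small modules, composing them, and hiding the latent variables that connect them. We determine the worst-case memory cost of the last step for scalar agents with bounded disturbances that are coupled through a fixed number $d$ of averages. Abstractions are nonblocking, use binary-coded uniform state grids, and are stored as ordered binary decision diagrams in the best variable order. At precision $\eps$ the composition has polynomial size before hiding. After hiding, when the number of agents is a large enough polynomial in $1/\eps$, the optimal worst-case size is $\exp\Theta(\eps^{-(d-1)/2})$ for affine coupling with $d\ge2$, and $\exp\Theta(\eps^{-d/2})$ for smooth coupling. No abstraction method does better. Composition attains these bounds if the agent modules are deliberately loosened. With the tightest agent modules and the best component-wise latent quantizers, the sizes are instead $\exp\Theta(\eps^{-d(d-1)/(d+1)})$ and $\exp\Theta(\eps^{-d})$.
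\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ymbolic} controller synthesis replaces a continuous plant with a finite abstraction and solves a game on it. The abstraction is commonly stored as an ordered binary decision diagram (BDD) \cite{bryant86,scots}, and building it cell by cell is out of reach in high dimension. Kim and Arcak \cite{KA} proved that it can be assembled from parts. One abstracts each module of a block diagram, composes the results, and hides the latent variables on the internal wires. The outcome satisfies a feedback refinement relation \cite{RWR}.

Their theorems concern soundness and do not bound the size of the outcome. In their benchmark, six scalar systems interact through their average state. Abstracting the modules takes under two seconds, while composing and hiding take about six minutes. This raises two questions about systems with the same interconnection:
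\begin{enumerate}
\item \textbf{Optimal size:} How small can the final BDD be at a given precision, and can composition achieve that size?
\item \textbf{Choice of modules:} Is it best to abstract each module as tightly as its grids allow?
\end{enumerate}

\subsection{Contributions}

We answer both questions, in the worst case, for $N$ scalar agents with bounded disturbances that interact through $d$ weighted averages. Here $d$ is fixed, the precision $\eps$ tends to zero, and $N$ is a sufficiently large polynomial in $1/\eps$. Table~\ref{tab} gives the exponents. The upper and lower bounds on the logarithm of the size agree up to a constant factor.

\begin{table}[h]
\centering
\caption{The worst-case size is $\exp\Theta(\eps^{-\alpha})$ for the best abstraction and $\exp\Theta(\eps^{-\beta})$ with tight agent modules. For affine coupling with $d=1$, both are polynomial.}
\label{tab}
\begin{tabular}{l|c|c}
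Dependence on the averages & $\alpha$ & $\beta$\\ \hline
affine & $(d-1)/2$ & $d(d-1)/(d+1)$\\
smooth & $d/2$ & $d$\\
Lipschitz & $d$ & $d$
\end{tabular}
\end{table}

The table has three consequences.
\begin{itemize}
\item \textbf{Hiding can be exponentially expensive.} This happens already for linear systems whose matrix is diagonal plus low rank, although the composition has polynomial size before hiding.
\item \textbf{Composition is worst-case optimal.} The exponent $\alpha$ is attained with the operators of \cite{KA}. No other decomposition and no monolithic method improves it.
\item \textbf{Tight modules are suboptimal.} In the first two rows, apart from the polynomial case, $\beta>\alpha$. Adding suitable spurious transitions to the modules can shrink the final BDD superpolynomially at the same final precision. Changing the grids or the variable order does not achieve this.
\end{itemize}

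The lower bounds concern nonblocking abstractions on binary-coded uniform state grids. The hard systems depend on $\eps$ and have non-identical agents, binary inputs, and disturbances of constant size.

Sections~\ref{s:notation} and~\ref{s:modules} fix the model. Section~\ref{s:construct} constructs the loosened modules, and Section~\ref{s:main} states the main results. Section~\ref{s:related} discusses earlier work, and Section~\ref{s:example} returns to the benchmark of \cite{KA}.

\subsection{Illustration of the Cost of Hiding}

Suppose there is one average $l$, and the lowest possible successor of some agent is a constant plus $\rho^2-(l-z)^2$. A transition of this agent to that constant rules out all values of $l$ within distance $\rho$ of $z$. Once $l$ is hidden, a BDD does not know its value until it has read most of the state. Until then it must remember which intervals have been ruled out.

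Tight modules on a grid of width $\eps$ register intervals whose length is of order $\eps$. There is room for about $\eps^{-1}$ of these, and each costs one bit of memory. However, ignoring an interval of radius $\rho$ changes the successor by only $\rho^2$. Precision $\eps$ therefore requires only the intervals with $\rho$ at least of order $\sqrt\eps$, which suggests that $\eps^{-1/2}$ bits suffice. To realize this saving by composition, each module must be rounded separately, in a way that stays cheap under arbitrarily many conjunctions.

\section{Predicates, Decision Diagrams, and Notation}\label{s:notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

Each state coordinate has domain $[0,1]$ and is cut into $2^b$ closed cells of equal length. The designer chooses $b\ge1$ for each coordinate. A cell is encoded by the binary expansion of its index, and current and next states share a grid. Inputs are also coded in binary, and unused codes are rejected. We identify an abstract value $\hat x$ with the cell that it names.

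For a predicate $P$ on these bits, $\size(P)$ is the least number of nodes, terminals included, of an ordered BDD for $P$. The minimum is over all orders of the bits, so bits of different variables may be interleaved. We use three standard facts \cite{wegener}:
\begin{itemize}
\item Fixing variables does not increase the size.
\item For a given order, the number of nodes is at least the number of distinct subfunctions obtained by assigning any one prefix of the order.
\item The reduced BDD has at most as many nodes as the sum of these numbers over all prefixes.
\end{itemize}

\section{Mean-Field Systems and Their Abstractions}\label{s:modules}

\begin{definition}[Mean-Field System]
A mean-field system has states $x\in[0,1]^N$, inputs $u\in\{0,\dots,m-1\}^N$ and latent variables $l\in[0,1]^d$. It consists of $d$ averaging modules and $N$ agent modules,
\begin{align*}
A_j(x,l_j)&:\quad l_j=\lambda_j(x):=\frac1N\sum_{i=1}^N v_{ij}x_i,\\
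G_i(x_i,u_i,l,x_i')&:\quad |x_i'-g_i(x_i,u_i,l)|\le w_i,
\end{align*}
with outputs $l_j$ and $x_i'$ respectively. The weights $v_{ij}$, the disturbance bounds $w_i$ and the values of $g_i$ lie in $[0,1]$. The system is
\begin{itemize}
\item \emph{Lipschitz} if each $g_i$ is $1$-Lipschitz in $x_i$ and in $l$;
\item \emph{smooth} if it is Lipschitz and each $g_i$ is $C^2$ in $l$, with Hessian of operator norm at most $1$;
\item \emph{affine} if it is Lipschitz and $g_i=f_i(x_i,u_i)+\theta_i\cdot l$.
\end{itemize}
Its transition relation is $F(x,u,x'):=\exists l\,(\bigwedge_jA_j\wedge\bigwedge_iG_i)$.
\end{definition}

None of these modules blocks. We require the same of their abstractions, since otherwise the empty predicate would qualify. The abstraction relation of \cite{KA} then takes the following form.

\begin{definition}[Abstraction, Tightness, Precision]
An \emph{abstraction} of a module is a predicate on cells that accepts every tuple of cells containing a tuple that satisfies the module. It is \emph{tight} if it accepts nothing else. An abstraction $\hat F$ of $F$ has \emph{precision} $\eps$ if $\hat F(\hat x,u,\hat x')$ implies
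\[
|x_i'-g_i(x_i,u_i,\lambda(x))|\le w_i+\eps\qquad\text{for all }i,\ x\in\hat x,\ x'\in\hat x'.
\]
\end{definition}

The grid traversal of \cite[Algorithm~1]{KA} returns the tight abstraction when it is given exact reachable sets.

\begin{definition}[Modular Abstraction]
Quantize each $l_j$ by any finite cover of $[0,1]$ with nonempty sets, and choose abstractions $\hat A_j$ and $\hat G_i$. Their composition and the resulting \emph{modular abstraction} are
\[
\hat M:=\bigwedge_j\hat A_j\wedge\bigwedge_i\hat G_i,\qquad \hat F:=\exists\hat l\;\hat M .
\]
We call $\hat F$ \emph{agent-tight} if every $\hat G_i$ is tight.
\end{definition}

For nonblocking modules these are the composition and hiding operators of \cite{KA}, so $\hat F$ is an abstraction of $F$. As in \cite{KA}, latent variables are quantized component-wise. Their cells need not be intervals. Agent-tightness places no restriction on the $\hat A_j$, which may themselves come from a network of partial averages.

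\section{Constructing Modules that are Cheap to Hide}\label{s:construct}

\subsection{Sections and Their Intersections}

Fix $0<\eps\le1$ and let $\eta$ be the power of two in $(\eps/(16d),\eps/(8d)]$. Use closed cells of width $\eta$ for all state and latent coordinates. Write $\bar x_i,\bar x_i',\bar l$ for the centers of $\hat x_i,\hat x_i',\hat l$. The abstract averaging modules are
\begin{equation}\label{eq:avg}
\hat A_j:=\big(|\bar l_j-\eta s_j/N|\le2\eta\big),\qquad s_j:=\sum_i\lfloor v_{ij}\bar x_i/\eta\rfloor .
\end{equation}

A \emph{section} is the set of latent cells that one agent module accepts for one value of $(\hat x_i,u_i,\hat x_i')$. A BDD that reads the agents in turn needs to remember only the partial sums in (\ref{eq:avg}) and the intersection of the sections seen so far. We therefore design the agent modules so that their sections have few distinct intersections.

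\subsection{Rounded Agent Modules}

\begin{lemma}[Rounding]\label{lem:round}
Let $k\ge0$, $B\ge1$ and $0<\gamma\le1$. Consider the $C^2$ functions $e$ on $[0,1]^k$ with $|e|\le B$, $|\nabla e|\le B$ and Hessian of norm at most $1$. There is a map $e\mapsto\tilde e$ with $e-\gamma\le\tilde e\le e$ such that at most $(C'/\gamma)\exp(C'\gamma^{-k/2})$ distinct functions are maxima of finitely many $\tilde e$. The constant $C'$ depends only on $k$ and $B$.
\end{lemma}

For each value of $(\hat x_i,u_i,\hat x_i')$ define two functions of $l$,
\begin{equation}\label{eq:e}
e^\pm(l):=\pm\big(g_i(\bar x_i,u_i,l)-\bar x_i'\big)-w_i-(1+\sqrt d)\eta .
\end{equation}
The \emph{rounded agent module} accepts $\hat l$ if both $e=e^+$ and $e=e^-$ pass the following test, in which $\gamma=\eta$.
\begin{itemize}
\item \textbf{Smooth systems.} Apply Lemma~\ref{lem:round} with $k=d$ and $B=3+\sqrt d$. Test $\tilde e(\bar l)\le0$.
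\item \textbf{Affine systems.} If $e\le0$ has the same truth value throughout $[0,1]^d$, use that value. Otherwise $e$ has a zero in the cube. Divide $e$ by the largest modulus of its linear coefficients, which is at most $1$. The result is $\pm l_j+e_0(l_{-j})$ for some $j$, where $l_{-j}$ lists the other coordinates. Apply Lemma~\ref{lem:round} to $e_0$ with $k=d-1$ and $B=2d$. Test $\pm\bar l_j+\tilde e_0(\bar l_{-j})\le0$.
\end{itemize}
Each agent is rounded without reference to the others. The modules can thus be reused and exchanged in the way that \cite{KA} intends.

\section{Main Result: Matching Bounds on the Size after Hiding}\label{s:main}

Fix one of the three classes, and take $\alpha$ and $\beta$ from Table~\ref{tab}. All proofs are in the appendix.

\begin{theorem}[Upper Bounds]\label{thm:upper}
For $0<\eps\le1$, every system in the class has
\begin{enumerate}
\item[(a)] a modular abstraction of precision $\eps$ and size at most $(2Nm/\eps)^C\exp(C\eps^{-\alpha})$;
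\item[(b)] an agent-tight modular abstraction of precision $\eps$ and size at most $(2Nm/\eps)^C\exp(C\eps^{-\beta})$.
\end{enumerate}
In both cases the composition before hiding has size at most $(2Nm/\eps)^C$.
\end{theorem}

One might avoid storing $\hat F$ by postponing the hiding step until synthesis. The first lower bound therefore covers controllers too. Call a predicate on $(\hat x,u)$ an \emph{$\eps$-permissive safety controller} if
\begin{itemize}
\item it accepts $(\hat x,u)$ only if all successors of $\hat x$ under $u$ lie in $[0,3/4]^N$, and
\item it accepts $(\hat x,u)$ whenever some $x\in\hat x$ and all its successors under $u$ lie in $[0,3/4-\eps]^N$.
\end{itemize}
Such predicates exist on every sufficiently fine grid.

\begin{theorem}[Lower Bound for All Abstractions]\label{thm:lower}
Suppose $\alpha>0$, $\eps\le c$ and $N\ge C\eps^{-\max(1,\alpha)}$. The class contains a system with $N$ agents, $m=2$ and $w_i=1/8$ for which every abstraction of precision $\eps$ has size at least $\exp(c\eps^{-\alpha})$. Every $\eps$-permissive safety controller for this system obeys the same bound.
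\end{theorem}

\begin{theorem}[Lower Bound for Tight Modules]\label{thm:tight}
Suppose $\beta>0$, $\eps\le c$ and $N\ge\eps^{-2d}$. The class contains a system with $N$ agents, $m=2$ and $w_i=1/8$ for which every agent-tight modular abstraction of precision $\eps$ has size at least $\exp(c\eps^{-\beta})$.
\end{theorem}

In both lower bounds the system is fixed first. The grid widths, latent quantizers, abstract averaging modules and variable order may all depend on it. In the affine class the hard $g_i$ are affine in all their arguments, and in the smooth class they are quadratic.

\section{Related Work}\label{s:related}

Composition and hiding of abstractions come from \cite{KA}, which adapts the relational interfaces of \cite{tripakis}. Kim, Arcak and Seshia \cite{KAS} added a decomposed control predecessor and coarsening heuristics that trade precision for smaller BDDs. The size reductions reported there are empirical. Theorem~\ref{thm:tight} shows that choosing coarser grids for tight agent modules cannot reach the optimal trade-off. Theorem~\ref{thm:lower} applies to any pipeline whose output is a single BDD for a precise abstraction or a permissive controller.

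It is well known that existential quantification can enlarge a BDD exponentially. In Bryant's hidden weighted bit function \cite{bryant91}, a sum of all the inputs selects which input matters, and our cut argument uses that mechanism. General upper bounds are due to McMillan \cite{mcmillan}, in terms of the wires crossing a cut, and to Capelli and Mengel \cite{CM}, in terms of the width before quantification. Arguments of this kind allow memory for every latent value, which corresponds to the last row of Table~\ref{tab}. They treat an exactly specified Boolean function. To our knowledge, the exponents in the first two rows and the gap between tight and loosened modules are new in the study of abstractions.

The geometric ingredients have a long history. Lemma~\ref{lem:round} combines the max-plus expansion of semiconvex functions \cite{FM} with Bronshtein's entropy bound \cite{bronshtein,GS}. It is close in spirit to Dudley's approximation of convex bodies \cite{dudley} and to mergeable $\eps$-kernels \cite{mergeable}. The exponent $d(d-1)/(d+1)$ comes from the count of lattice polytopes by B\'ar\'any and Vershik \cite{BV}.

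Valtr \cite{valtr} in the plane, and Bukh and Dong \cite{BD} in all dimensions, showed that $n$ evenly spread points contain $cn^{(d-1)/(d+1)}$ points in convex position. Theorem~\ref{thm:tight} needs more, because the variable order decides which agents are available. Lemma~\ref{lem:caps} finds such points even when the separating hyperplanes must come from an adversarially chosen constant fraction of a fixed family. Its count of close pairs follows their second moment argument. Its first step counts incidences by separating high and low frequencies, an idea used in \cite{GSW}.

\section{Example}\label{s:example}

The benchmark of \cite{KA} has one average, and each update is continuous and monotone in that average. The sections of its tight modules are therefore intervals of cells. These have at most $\eta^{-2}+1$ distinct intersections. After rescaling and adjusting constants, the proof of Theorem~\ref{thm:upper} gives a final BDD of size polynomial in $N/\eps$. Small changes to the coupling remove this guarantee.

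\begin{itemize}
\item \emph{One average, quadratic coupling.} Let $N=\lceil\eps^{-2}\rceil$. On the system of Theorem~\ref{thm:tight}, tight agent modules need $\exp(c/\eps)$ nodes. Rounded modules need at most $\exp(C/\sqrt\eps)$.
\item \emph{Two averages, linear dynamics.} Let $N=\lceil\eps^{-4}\rceil$. The system of Theorem~\ref{thm:tight} has the form
\[
x'\in\big(\tfrac18I+L\big)x-\tfrac18u+x_0+\big[-\tfrac18,\tfrac18\big]^N,\qquad \operatorname{rank}L\le2,
\]
with a constant vector $x_0$. Tight agent modules need $\exp(c\eps^{-2/3})$ nodes. Rounded modules need at most $\exp(C\eps^{-1/2})$.
\item \emph{Three averages, linear dynamics.} Let $\eps=C/N$ with $N$ large. On the system of Theorem~\ref{thm:lower}, the composition of Section~\ref{s:construct} has $N^{O(1)}$ nodes before hiding. Every abstraction of precision $\eps$ has $2^{\Omega(N)}$ nodes.
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}

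We use two published results.
\begin{itemize}
\item \emph{Bronshtein \cite[Theorem~6]{bronshtein}; see also \cite[Theorem~3.2]{GS}.} Fix a cube in $\mathbb R^k$, a bound on the absolute value, and a Lipschitz constant. For $0<\gamma\le1$, the convex functions on the cube that obey these bounds can be covered by $\exp(O(\gamma^{-k/2}))$ balls of radius $\gamma$ in the supremum norm.
\item \emph{B\'ar\'any and Vershik \cite{BV}.} Let $d\ge2$ and $V\ge1$. Up to lattice-preserving affine maps, there are at most $\exp(CV^{(d-1)/(d+1)})$ full-dimensional convex lattice polytopes in $\mathbb R^d$ of volume at most $V$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $[\,\cdot\,]$ denote rounding down to a multiple of $\gamma/2$. For $k=0$ take $\tilde e=[e]$. For $k\ge1$, let $Z$ be a Euclidean $\sqrt\gamma$-net of the cube $Z_0=[-B,B+2]^k$ with $O(\gamma^{-k/2})$ points. Put
\[
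q_z(l):=\tfrac12|l|^2+\tfrac12|l-z|^2,\qquad
e^\flat(z):=\min_{l\in[0,1]^k}\big(e(l)+q_z(l)\big),\qquad
\tilde e(l):=\max_{z\in Z}\big([e^\flat(z)]-q_z(l)\big).
\]
Then $\tilde e\le e$ by definition. Given $l$, choose $z\in Z$ within $\sqrt\gamma$ of $\nabla e(l)+2l\in Z_0$. The function $e+q_z$ has Hessian at least the identity, and its gradient at $l$ has norm at most $\sqrt\gamma$. Hence $e^\flat(z)\ge e(l)+q_z(l)-\gamma/2$, which gives $\tilde e(l)\ge e(l)-\gamma$.

The function $e(l)+q_z(l)$ is jointly convex in $(l,z)$, so $e^\flat$ is convex. On $Z_0$ it is bounded and Lipschitz, with constants that depend only on $k$ and $B$. For any finite family $(e_i)$, the function $E:=\max_ie_i^\flat$ has the same properties, and
\[
\max_i\tilde e_i=\max_{z\in Z}\big([E(z)]-q_z\big).
\]
It remains to count the vectors $([E(z)])_{z\in Z}$. By Bronshtein's theorem, $E$ lies in one of $\exp(O(\gamma^{-k/2}))$ balls of radius $\gamma/2$. Within one ball each entry takes at most three values, so the ball contributes at most $3^{|Z|}$ vectors.
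\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the grids and averaging modules of Section~\ref{s:construct}, with either tight or rounded agent modules.

\emph{Soundness and precision.} Every $x\in\hat x$ satisfies $|\lambda_j(x)-\eta s_j/N|\le3\eta/2$. Hence (\ref{eq:avg}) accepts every cell that contains $\lambda_j(x)$, and every accepted cell has $|\bar l_j-\lambda_j(x)|\le7\eta/2$. The Lipschitz bounds and Lemma~\ref{lem:round} give
\[
\text{the tight module accepts}\ \Rightarrow\ e^\pm(\bar l)\le0\ \Rightarrow\ \text{the rounded module accepts}\ \Rightarrow\ e^\pm(\bar l)\le\eta .
\]
So rounded modules are abstractions. With either kind of module, a transition of $\hat F$ implies
\[
|x_i'-g_i(x_i,u_i,\lambda(x))|\le w_i+(2+\sqrt d)\eta+\eta+\tfrac72\sqrt d\,\eta\le w_i+\eps
\]
for all $x\in\hat x$ and $x'\in\hat x'$.

\emph{Size.} Let $R$ be the number of distinct intersections of families of sections, and order the bits agent by agent. A subfunction of $\hat F$ is determined by three items: the $d$ partial sums over the agents read completely, the intersection of their sections, and the bits read so far from the current agent. Each prefix thus yields at most $1+(N/\eta+1)^d\cdot R\cdot2m\eta^{-2}$ subfunctions. Therefore
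\[
\size(\hat F)\le(2Nm/\eps)^C R .
\]
For $\hat M$, put the bits of $\hat l$ first and remember $\hat l$ in place of the intersection. This gives $\size(\hat M)\le(2Nm/\eps)^C$.

\emph{Counting intersections.} The bound $R\le2^{\eta^{-d}}$ always holds. With tight modules it proves (a) and (b) for Lipschitz systems and (b) for smooth systems.

With rounded modules of a smooth system, an intersection is determined by a maximum of functions $\tilde e$. With rounded modules of an affine system, sort the non-constant tests into $2d$ groups by coordinate and sign. A nonempty intersection is determined by at most one maximum of functions $\tilde e_0$ per group. In both cases Lemma~\ref{lem:round} proves (a).

Finally consider the tight modules of an affine system. Such a module accepts $\hat l$ exactly when $\theta_i\cdot\bar l$ belongs to
\[
\{x_i'-f_i(x_i,u_i)-\theta_i\cdot y+\omega:\ x_i\in\hat x_i,\ x_i'\in\hat x_i',\ \|y\|\le\eta/2,\ |\omega|\le w_i\}.
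\]
This set is an interval, being a continuous image of a connected set. An intersection of sections therefore consists of the cells whose centers lie in a convex set, and it is determined by the convex hull of those centers. With $K=1/\eta$, it suffices to count lattice polytopes in $[0,K-1]^d$.

For $d=1$ there are at most $K^2$. For $d\ge2$, the full-dimensional ones fall into at most $\exp(CK^{d(d-1)/(d+1)})$ equivalence classes by \cite{BV}. Each class has at most $K^{d(d+1)}$ members in the box, since an affine map is determined by the images of $d+1$ affinely independent vertices. A lower-dimensional polytope becomes a face of a full-dimensional one when we repeatedly add a lattice point of the box outside its affine hull. That face is specified by at most $d$ lattice points, which costs another factor $K^C$. This proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

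\subsection{The Hard Systems}

Let $\eps<1/32$, $\sigma:=1/(8d)$ and $Q:=[0,\sigma]^d$. Call a family $\Phi$ of $T$ functions $[0,1]^d\to[-1/4,1/4]$ \emph{admissible} if each of them is at most $-8\eps$ on $[0,\sigma/8]^d$.

Given such a family and $N\ge\max(32dT,1/\eps)$, let $n$ be the largest multiple of $4dT$ that is at most $N-d$. Then $n\ge N/2$. Define a system with $u_i\in\{0,1\}$ by
\begin{equation}\label{eq:hard}
g_i(x_i,u_i,l):=\tfrac58+\tfrac18\big(x_i-u_i+\varphi_i(l)\big),\qquad w_i:=\tfrac18 .
\end{equation}
We call $\varphi_i$ the \emph{type} of agent $i$. Among the first $n$ agents, each member of $\Phi$ is the type of $n/T$ agents, and each standard basis vector of $\mathbb R^d$ is the weight vector $(v_{ij})_j$ of $n/d$ agents. The remaining agents are \emph{monitors}. They have zero weights and types $l\mapsto l_j/4$, with every $j$ occurring. Note that $g_i\pm1/8$ always lies in $[0,1]$.

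Restrict an abstraction of precision $\eps$ as follows. Fix each $\hat x_i'$ to the cell with right endpoint $1/2$. Set all bits of $\hat x_i$ to zero except the leading bit $a_i$, so that $\hat x_i$ has left endpoint $a_i/2$. For monitors, fix $a_i=0$ and $u_i=1$. This leaves a Boolean function $H(a,u)$ of $2n$ bits. Put $\psi_i:=a_i/2-u_i+\varphi_i(\lambda(a/2))$. We claim that
\begin{equation}\label{eq:gap}
H\text{ is true if all }\psi_i\le-8\eps,\qquad H\text{ is false if some }\psi_i>8\eps .
\end{equation}
Indeed, at $x=a/2$ and $x_i'=1/2$ we have $|x_i'-g_i|-w_i=(|1+\psi_i|-1)/8$, and $\psi_i\ge-5/4$. Soundness gives the first statement and precision gives the second.

The same restriction of the current-state and input bits of an $\eps$-permissive safety controller also satisfies (\ref{eq:gap}), because the largest successor of agent $i$ is $3/4+\psi_i/8$.

\begin{lemma}[Cut]\label{lem:cut}
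Let $H$ satisfy (\ref{eq:gap}), and fix an order of its variables. Either its BDD has at least $2^T$ nodes, or there are a subfamily $\Phi'\subseteq\Phi$ with $|\Phi'|\ge T/(4d)$ and assignments $a^p$ $(p\in Q)$ and $u^J$ $(J\subseteq\Phi')$ such that:
\begin{enumerate}
\item[(i)] $\|\lambda(a^p/2)-p\|\le\eps$.
\item[(ii)] $u^J_i=0$ for exactly one agent of each type in $J$ and for no other agent. These agents have $a_i^p=0$.
\item[(iii)] On a fixed prefix of the order, $(a^p,u^J)$ depends only on $J$. On the other variables it depends only on $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Observe that $u_i=1$ gives $\psi_i\le-1/4$, while $(a_i,u_i)=(1,0)$ gives $\psi_i\ge1/4$. Take the shortest prefix that contains $n/(2d)$ of the bits $a_i$, and call those agents early.

Suppose at least $n/(4d)\ge T$ early agents have $u_i$ outside the prefix. Choose a set $I$ of $T$ such agents. For $S\subseteq I$, assign the prefix by making $a$ the indicator of $S$ and setting all inputs to $1$. Let $S,S'\subseteq I$ and $i\in S\setminus S'$. Complete both assignments with $u_i=0$, all other inputs $1$, and all remaining bits of $a$ zero. The assignment for $S$ is rejected, because $\psi_i\ge1/4$. The assignment for $S'$ has $\|\lambda(a/2)\|\le T/(2N)\le\sigma/8$, so it is accepted by admissibility. This gives $2^T$ distinct subfunctions.

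Otherwise at least $n/(4d)$ early agents have both bits in the prefix. Their types form a subfamily $\Phi'$ with at least $T/(4d)$ members. Pick one such agent per type and use these agents to define $u^J$. Each basis vector is the weight vector of at least $n/(2d)\ge2N\sigma$ agents that are not early. Define $a^p$ by setting $a_i=1$ for $\lfloor2Np_j\rfloor$ of those with the $j$th basis vector, for each $j$, and $a_i=0$ for all other agents. Properties (ii) and (iii) hold by construction, and (i) holds because $1/(2N)\le\eps$.
\end{proof}

In the second case of the lemma, suppose we find $M$ points $p\in Q$ and distinct types $\varphi^p\in\Phi'$ such that, for every set $J$ of these types,
\begin{equation}\label{eq:index}
H(a^p,u^J)\text{ is true}\iff\varphi^p\notin J .
\end{equation}
By (iii), the $2^M$ sets $J$ give distinct subfunctions. Since $M\le T$, finding such points in the second case proves a lower bound of $2^M$ nodes in both cases.

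\subsection{The Three Families}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to give an admissible family with $T=\Theta(\eps^{-\alpha})$ and the following property. Each member has a point $p\in Q$ such that, wherever $\|l-p\|\le\eps$, this member exceeds $8\eps$ and all other members are at most $-8\eps$. Then (\ref{eq:gap}) and Lemma~\ref{lem:cut} give (\ref{eq:index}) with $M=|\Phi'|\ge T/(4d)$.

\emph{Lipschitz and smooth classes.} Let $p$ range over a grid of spacing $3\rho$ in $[\sigma/2,\sigma]^d$, so that $T=\Theta(\rho^{-d})$. Take respectively
\begin{align}
\varphi^p(l)&:=(\rho-|l-p|)/(4d),\notag\\
\varphi^p(l)&:=(\rho^2-|l-p|^2)/(4d).\label{eq:bump}
\end{align}
Both families are admissible when $\rho$ and $\eps$ are small. Suppose $|l-p|\le\rho/2$. In the first family, $\varphi^p(l)\ge\rho/(8d)$ and all other members are at most $-\rho/(8d)$. In the second, the same holds with $\rho^2$ in place of $\rho$. Choose $\rho=100d\eps$ for the first family and $\rho=10\sqrt{d\eps}$ for the second.

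\emph{Affine class.} Here $d\ge2$. Write $l=(l',l_d)$ with $l'\in\mathbb R^{d-1}$, and define
\begin{equation}\label{eq:plane}
\varphi_{\theta,t}(l):=\tfrac18(\theta\cdot l'+l_d-t),\qquad \theta\in[0,\tfrac1{4d}]^{d-1},\quad t\in[\sigma/4,\sigma].
\end{equation}
These functions take values in $[-1/4,1/4]$ and are at most $-3\sigma/256$ on $[0,\sigma/8]^d$. Any finite family of them is therefore admissible for small $\eps$.

Let $\rho=9\sqrt\eps$, and let $\theta$ range over a grid of spacing $2\rho$ in $[0,\sigma]^{d-1}$. Put
\[
t(\theta):=\tfrac12\sigma+\tfrac12|\theta|^2-\rho^2,\qquad p(\theta):=\big(\theta,\ \tfrac12\sigma-\tfrac12|\theta|^2\big)\in Q .
\]
For grid points $\theta$ and $\vartheta$,
\[
8\varphi_{\theta,t(\theta)}(p(\vartheta))=\rho^2-\tfrac12|\theta-\vartheta|^2 .
\]
This equals $81\eps$ if $\vartheta=\theta$ and is at most $-81\eps$ otherwise. Moving $l$ by $\eps$ in the maximum norm changes $\varphi_{\theta,t}(l)$ by less than $\eps$, so the required property holds.
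\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

The affine case rests on the following lemma, which is proved after the theorem.

\begin{lemma}[Separation by Prescribed Hyperplanes]\label{lem:caps}
Let $d\ge2$, and let $\delta\le c$ be such that $\sigma/\delta$ is an integer. There is a family $\Phi$ of at most $C\delta^{-2d^2/(d+1)}$ functions of the form (\ref{eq:plane}) with the following property. Split $Q$ into cubes of side $\delta$, and let $P$ consist of one point from each cube, within $\delta/4$ of its center in the maximum norm. Let $\Phi'\subseteq\Phi$ satisfy $|\Phi'|\ge|\Phi|/(4d)$. Then there are $P'\subseteq P$ with $|P'|\ge c\delta^{-d(d-1)/(d+1)}$ and functions $\varphi^p\in\Phi'$ $(p\in P')$ such that
\[
\varphi^p(p)>0\qquad\text{and}\qquad\varphi^p(q)<0\quad\text{for all }q\in P'\setminus\{p\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We use the system (\ref{eq:hard}) with a family $\Phi$ specified below. In each case $T=o(\eps^{-2d})$, so $N$ is large enough. Fix an agent-tight modular abstraction of precision $\eps$ and a variable order. We may assume that the second case of Lemma~\ref{lem:cut} holds.

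For $p\in Q$, let $W_p$ be the union of the latent cells that the averaging modules accept at the state cell given by $a^p$. Since each $\hat A_j$ constrains only $\hat l_j$, the set $W_p$ is a product of $d$ nonempty subsets of $[0,1]$.

We first locate $W_p$. Let $l\in W_p$ and $x=a^p/2$. Fix any input and any sign, and put $x_i'=g_i(x_i,u_i,l)\pm1/8$ for all $i$. All concrete agent modules are satisfied, so $\hat F$ has a transition to a cell containing $x'$. Precision at a monitor of type $l_j/4$ gives $\pm(l_j-\lambda_j(x))/32\le\eps$. Together with Lemma~\ref{lem:cut}(i), this yields
\begin{equation}\label{eq:W}
\|l-p\|\le33\eps\qquad\text{for all }l\in W_p .
\end{equation}

Under our restriction, the tight module of agent $i$ accepts a latent cell exactly when that cell contains a point $l$ with $a_i/2-u_i+\varphi_i(l)\le0$. Agents with $u_i=1$ accept every cell. Consequently:
\begin{enumerate}
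\item[(T1)] $H(a^p,u^J)$ is false if some $\varphi\in J$ is positive throughout $W_p$.
\item[(T2)] $H(a^p,u^J)$ is true if some $l\in W_p$ has $\varphi(l)\le0$ for all $\varphi\in J$.
\end{enumerate}

\emph{Smooth and Lipschitz classes.} Take the family (\ref{eq:bump}) with $\rho=66\sqrt d\,\eps$, so that $T=\Theta(\eps^{-d})$. By (\ref{eq:W}), the set $W_p$ lies within Euclidean distance $\rho/2$ of the grid point $p$. There $\varphi^p$ is positive and all other members are negative. So (T1) and (T2) give (\ref{eq:index}) with $M\ge T/(4d)$.

\emph{Affine class.} Choose $\delta\in[132\eps,264\eps]$ with $\sigma/\delta$ an integer, and take $\Phi$ from Lemma~\ref{lem:caps}. For each cube center $p$, let $p^*$ be the coordinate-wise infimum of $W_p$. By (\ref{eq:W}), the points $p^*$ form a set $P$ of the kind that the lemma allows.

Each $\varphi\in\Phi$ is nondecreasing in every coordinate. Hence $\varphi(p^*)>0$ makes $\varphi$ positive on $W_p$. Since $W_p$ is a product set, $p^*$ lies in its closure. Hence, if $\varphi(p^*)<0$ for all $\varphi\in J$, the same is true at some point of $W_p$. Lemma~\ref{lem:caps}, (T1) and (T2) now give (\ref{eq:index}) with $M\ge c\eps^{-d(d-1)/(d+1)}$.
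\end{proof}

The benchmark in \cite{KA} hides the latent variables separately for each agent and then composes in parallel. Statements (\ref{eq:W}), (T1) and (T2) also hold for that procedure, so Theorem~\ref{thm:tight} applies to it as well.

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Put $k:=d-1$, $h:=\kappa\delta^{2d/(d+1)}$ and $r:=\sqrt h$. The small constant $\kappa$ is chosen in Step~2. The constants $c,C$ in the estimates below do not depend on $\kappa$, and $\delta$ is taken small after $\kappa$ is fixed. As $\delta\to0$,
\[
h=o(\delta),\qquad\delta=o(r),\qquad\delta^d=o(h),\qquad\text{and}\qquad hr^k=\kappa^{(d+1)/2}\delta^d .
\]

Divide the parameter box $\Omega:=[0,\frac1{4d}]^k\times[\sigma/2,3\sigma/4]$ into $O(h^{-d})$ congruent closed boxes with sides at most $h/(3d)$. Let $\Phi$ consist of the functions $\varphi_{\theta,t}$ at their centers. Replacing $(\theta,t)$ by the center of its box changes $8\varphi_{\theta,t}$ on $Q$ by at most $h/3$. Let $\Omega'$ be the union of the boxes that belong to $\Phi'$. Its volume is at least $c$.

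\emph{Step 1: the available hyperplanes pass close to many points.} Define the slab
\[
S(\theta,t):=\{l:\ h\le\theta\cdot l'+l_d-t\le2h\}.
\]
For $(\theta,t)\in\Omega$, its intersection with $Q$ has volume $h\sigma^k$. Let $\mu$ be the measure with mass $\delta^d$ at each point of $P$, and let $\nu$ be $\mu$ minus Lebesgue measure on $Q$. We claim that, uniformly in $P$,
\begin{equation}\label{eq:disc}
\int_\Omega\nu(S(\theta,t))^2\,d\theta\,dt=o(h^2).
\end{equation}

Write $\mathcal F\nu(\xi):=\int e^{-2\pi\mathrm i\,\xi\cdot l}\,d\nu(l)$. For fixed $\theta$, the Fourier transform of $t\mapsto\nu(S(\theta,t))$ at frequency $s$ has modulus at most $\min(h,1/|s|)\,|\mathcal F\nu(s\theta,s)|$. Apply Plancherel's theorem and substitute $\xi=(s\theta,s)$. This substitution has Jacobian $|s|^k$ and satisfies $\|\xi\|=|s|$. So the integral in (\ref{eq:disc}) is at most
\begin{equation}\label{eq:fourier}
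\int_{\mathbb R^d}\min(h,1/\|\xi\|)^2\,\|\xi\|^{-k}\,|\mathcal F\nu(\xi)|^2\,d\xi .
\end{equation}

Each small cube has $\nu$-measure zero, so $|\mathcal F\nu(\xi)|\le C\delta\|\xi\|$. The region $\|\xi\|\le\delta^{-1/2}$ therefore contributes at most $Ch^2\delta^2\delta^{-3/2}=Ch^2\delta^{1/2}$ to (\ref{eq:fourier}).

For higher frequencies we use the bound
\begin{equation}\label{eq:sieve}
\int_{\|\xi\|\le\Lambda}|\mathcal F\nu(\xi)|^2\,d\xi\le C\big(1+(\Lambda\delta)^d\big)\qquad(\Lambda>0).
\end{equation}
To prove it, let $\chi$ be the uniform probability density on a cube of side $1/(2\Lambda)$. Then $|\mathcal F\chi|\ge c$ on $\|\xi\|\le\Lambda$. The function $\mu*\chi$ has integral at most $1$ and is bounded by $(1+4\Lambda\delta)^d$. Plancherel's theorem, applied to $\mu*\chi$ and to the indicator of $Q$, gives (\ref{eq:sieve}).

Now sum over the shells $\Lambda\le\|\xi\|\le2\Lambda$ with $\Lambda=2^j\delta^{-1/2}$, $j\ge0$. Their contribution to (\ref{eq:fourier}) is at most
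\[
C\sum_\Lambda\Big(h^2\Lambda^{-k}+\delta^d\min(h^2\Lambda,1/\Lambda)\Big)\le C\big(h^2\delta^{k/2}+\delta^dh\big)=o(h^2).
\]
This proves (\ref{eq:disc}). By Cauchy--Schwarz, $\int_{\Omega'}\mu(S(\theta,t))\,d\theta\,dt\ge ch$.

For $p\in P$, let $\Theta_p$ be the set of $\theta$ for which some $t$ has $(\theta,t)\in\Omega'$ and $p\in S(\theta,t)$. For fixed $p$ and $\theta$, these values of $t$ have measure at most $h$. Hence
\begin{equation}\label{eq:dirs}
\sum_{p\in P}\operatorname{vol}(\Theta_p)\ge c\delta^{-d}.
\end{equation}

\emph{Step 2: many separated points lie near one paraboloid.} For $y\in r\mathbb Z^k\cap[-1,1]^k$ define
\[
E_y(l):=l_d+\tfrac12|l'-y|^2 .
\]
Call the pair $(p,y)$ \emph{good} if some $\theta\in\Theta_p$ has $\|\theta-(p'-y)\|\le r$. Every $\theta\in\Theta_p$ satisfies this for some $y$, and each $y$ accounts for a volume of at most $(2r)^k$. By (\ref{eq:dirs}) there are at least $c\delta^{-d}r^{-k}$ good pairs. Give $(p,y)$ the label $(y,\lfloor E_y(p)/h\rfloor)$. There are at most $Cr^{-k}/h$ labels.

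Two distinct good pairs $(p,y)$ and $(q,y)$ \emph{conflict} if they share a label and $|q'-p'|\le4\sqrt d\,r$. Put $\Delta:=q-p$, so that $\|\Delta\|\ge\delta/2\ge2h$. A shared label implies
\begin{equation}\label{eq:label}
\big|\Delta_d+\Delta'\cdot(p'-y)+\tfrac12|\Delta'|^2\big|<h .
\end{equation}
This gives $|\Delta_d|\le h+2d\|\Delta'\|$, and hence $\|\Delta'\|\ge\|\Delta\|/(4d)$. In particular, a conflict has $\|\Delta\|\le Cr$.

Fix $p$ and $q$ with these properties, and consider a coordinate in which $\Delta'$ has largest modulus. Given the other coordinates of $y$, inequality (\ref{eq:label}) confines this coordinate of $y$ to an interval of length $2h/\|\Delta'\|$. That interval contains at most $Cr/\|\Delta\|$ multiples of $r$. So $p$ and $q$ conflict for at most $Cr^{-k}h/\|\Delta\|$ values of $y$.

For fixed $p$ and $j\ge1$, at most $Cj^k$ points $q$ have $j\delta/2\le\|\Delta\|<(j+1)\delta/2$. The total number of conflicts is therefore at most
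\[
C\delta^{-d}r^{-k}\sum_{1\le j\le Cr/\delta}\frac{j^kh}{j\delta}\ \le\ C\delta^{-d}r^{-k}\,\frac{hr^k}{\delta^d}\ =\ C\kappa^{(d+1)/2}\delta^{-d}r^{-k}.
\]
Fix $\kappa$ so that this is at most half of our lower bound on the number of good pairs. Delete one pair from each conflict. Some label then retains at least $ch\delta^{-d}=c\kappa\delta^{-d(d-1)/(d+1)}$ pairs. Let $P'$ be their set of points and $y$ their common second entry.

\emph{Step 3: the hyperplanes separate these points.} For $p\in P'$, choose $(\theta,t)\in\Omega'$ with $p\in S(\theta,t)$ and $\|\theta-(p'-y)\|\le r$. Let $\varphi^p\in\Phi'$ be the function of a box that contains $(\theta,t)$. Then $8\varphi^p(p)\ge h-h/3>0$.

For any other $q\in P'$, inequality (\ref{eq:label}) holds and $|\Delta'|>4\sqrt d\,r$. Consequently
\begin{align*}
8\varphi^p(q)&\le\tfrac13h+2h+\theta\cdot\Delta'+\Delta_d\\
&\le\tfrac{10}3h+\big(\theta-(p'-y)\big)\cdot\Delta'-\tfrac12|\Delta'|^2\\
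&\le\tfrac{10}3r^2+\sqrt d\,r\,|\Delta'|-\tfrac12|\Delta'|^2\\
&\le\tfrac{10}3r^2-4dr^2<0 .\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{mergeable} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4), 2013.

\bibitem{BV} I.~B\'ar\'any and A.~M. Vershik. On the number of convex lattice polytopes. \emph{Geom. Funct. Anal.}, 2(4):381--393, 1992.

\bibitem{bronshtein} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17:393--398, 1976.

\bibitem{bryant86} R.~E. Bryant. Graph-based algorithms for Boolean function manipulation. \emph{IEEE Trans. Comput.}, 35(8), 1986.

\bibitem{bryant91} R.~E. Bryant. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. \emph{IEEE Trans. Comput.}, 40(2):205--213, 1991.

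\bibitem{BD} B.~Bukh and Z.~Dong. Convex polytopes in restricted point sets in $\mathbb R^d$. arXiv:2204.02487, 2022.

\bibitem{CM} F.~Capelli and S.~Mengel. Tractable QBF by knowledge compilation. In \emph{Proc. STACS}, 2019.

\bibitem{dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.

\bibitem{FM} W.~H. Fleming and W.~M. McEneaney. A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.}, 38(3):683--710, 2000.

\bibitem{GS} A.~Guntuboyina and B.~Sen. Covering numbers for convex functions. \emph{IEEE Trans. Inf. Theory}, 59(4), 2013. arXiv:1204.0147.

\bibitem{GSW} L.~Guth, N.~Solomon, and H.~Wang. Incidence estimates for well spaced tubes. \emph{Geom. Funct. Anal.}, 29:1844--1863, 2019.

\bibitem{KA} E.~S. Kim and M.~Arcak. Abstractions for symbolic controller synthesis are composable. arXiv:1807.09973, 2018.

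\bibitem{KAS} E.~S. Kim, M.~Arcak, and S.~A. Seshia. Flexible computational pipelines for robust abstraction-based control synthesis. In \emph{Proc. CAV}, 2019. arXiv:1905.09503.

\bibitem{mcmillan} K.~L. McMillan. \emph{Symbolic Model Checking}. Kluwer, 1993.

\bibitem{RWR} G.~Reissig, A.~Weber, and M.~Rungger. Feedback refinement relations for the synthesis of symbolic controllers. \emph{IEEE Trans. Autom. Control}, 62(4), 2017.

\bibitem{scots} M.~Rungger and M.~Zamani. SCOTS: A tool for the synthesis of symbolic controllers. In \emph{Proc. HSCC}, 2016.

\bibitem{tripakis} S.~Tripakis, B.~Lickly, T.~A. Henzinger, and E.~A. Lee. A theory of synchronous relational interfaces. \emph{ACM Trans. Program. Lang. Syst.}, 33(4), 2011.

\bibitem{valtr} P.~Valtr. Convex independent sets and 7-holes in restricted planar point sets. \emph{Discrete Comput. Geom.}, 7:135--152, 1992.

\bibitem{wegener} I.~Wegener. \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.

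\end{thebibliography}
\end{document}
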